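# Optimal Exact Penalty Parameters for DC Formulations of Sparse Optimization Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how large a weight the difference of the $\ell_1$-norm and the largest-$K$ norm needs in order to enforce a cardinality constraint. Consider least squares with response $b$, squared column norms at most $L$, and $(K+1)$-sparse eigenvalues at least $\theta L$. We show that the smallest threshold valid for all such data is exactly $\sqrt{L/\nu_K(\theta)}\,\|b\|_2$. Here $\nu_K(\theta)$ is the minimum of an explicit function of one variable and lies between $\max\{27/16,\ K\theta+1/2\}$ and $K\theta+2$. The best earlier threshold known to us is $\sqrt L\,\|b\|_2$. For convex quadratics that may be unbounded below, we reduce the threshold of Gotoh, Takeda and Tono by a factor of at least $\frac32\sqrt{K-1+1/\theta}$, and the new bound is optimal up to a factor of four. The least squares result extends to rank constraints, including matrix completion.

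## 1 Introduction

Variable selection in regression, sparse signal representation and many related tasks ask for a good fit with few nonzero coefficients. Their basic model is

$$\underset{w\in\mathbb R^n}{\text{minimize}}\quad f(w)\qquad\text{subject to}\quad \|w\|_0\le K, \tag{1}$$

where $\|w\|_0$ counts the nonzero entries of $w$.

Gotoh, Takeda and Tono [5] expressed this constraint through a DC (difference of convex) function. Let $|||w|||_K$ be the sum of the $K$ largest absolute entries of $w$. Then $T_K(w):=\|w\|_1-|||w|||_K$ is nonnegative and vanishes exactly on the feasible set of (1). This leads to the problem

$$\underset{w\in\mathbb R^n}{\text{minimize}}\quad F(w):=f(w)+\rho\,T_K(w),\qquad\rho>0, \tag{2}$$

now also called the trimmed lasso. For $f(w)=\frac12w^\top Qw+q^\top w$ with $Q=(q_{ij})$ positive semidefinite, their exact penalty theorem [5, Theorem 2] states that (1) and (2) are equivalent when

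$$\rho>\max_i\Big\{|q_i|+\frac{(2\|Qe_i\|_2+q_{ii})\|q\|_2}{\hat\lambda_R}\Big\}. \tag{3}$$

Here $R>K$, and $\hat\lambda_R>0$ is the least eigenvalue among the $R\times R$ principal submatrices of $Q$. The size of the threshold matters, since large values of $\rho$ cause numerical instability [5] and create many poor local minima [2].

For $f(w)=\frac12\|Aw-b\|_2^2$, where $A$ has columns $a_i$, later work removed the eigenvalue assumption. The condition

$$\rho>\|b\|_2\max_i\|a_i\|_2 \tag{4}$$

is due to Bertsimas, Copenhaver and Mazumder [4], who included an additional $\ell_1$ term. Amir, Basri and Nadler [2, Theorem 2.1] showed that (4) makes every local minimizer of (2) feasible for (1). Exactness at directional stationary points was studied in [1] and, for more general losses and for rank constraints, in [10]. Approaches through error bounds appear in [9, 11]. To our knowledge, (4) remains the best general threshold for least squares.

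Neither (3) nor (4) decreases as $K$ grows. We obtain such a decrease by comparing a solution with the points reached by exchanging a penalized and an unpenalized variable. Exchange conditions were used by Beck and Eldar [3], who bounded the gradient at solutions of (1) in terms of the smallest selected coefficient, and by Hazimeh and Mazumder [6]. A solution of (2) may have many more than $K+1$ nonzero entries, so a sparse eigenvalue bound does not apply to it directly. For this step we adapt Maurey's sampling argument [8], in the spirit of Oliveira's transfer principle [7].

Our results are the following.

- For least squares we find the optimal worst-case threshold for every $K$ and every value of the sparse eigenvalue bound (Theorem 1). It is at most $4/(3\sqrt3)\approx0.77$ times (4), and for fixed positive conditioning it is smaller than (4) by a factor of order $\sqrt K$.
- For general convex quadratics we improve (3) under the same hypotheses, and show that the new bound is optimal up to a factor of four (Theorem 2).
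- For rank-constrained least squares we prove the threshold of Theorem 1 and show that it is optimal up to a factor of $1.21$ (Theorem 3).

Section 2 fixes the setting. Sections 3 and 4 treat cardinality and rank constraints, and Section 5 concludes. The proofs are collected in Appendix A.

**Notation.** We write $I$ for the identity matrix, $e_i$ for the $i$-th unit vector, and $[x]^+=\max\{x,0\}$. For matrices, $U\bullet W=\mathrm{Tr}(U^\top W)$, and $\|W\|_{\rm F}$, $\|W\|_*$, $|||W|||_K$ are the Frobenius, nuclear and Ky Fan $K$ norms. Two problems are *equivalent* if they have the same optimal value and the same optimal solutions.

## 2 DC Formulation and Exchange-stable Points

Let $1\le K<n$, and let $f$ be a quadratic function with positive semidefinite Hessian $Q=A^\top A$. We impose no constraint other than the one on cardinality.

**Assumption 1.** *There are constants $L>0$ and $\theta\in[0,1]$ such that*

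$$\|a_i\|_2^2\le L\quad\text{for all }i,\qquad \|Aw\|_2^2\ge\theta L\|w\|_2^2\quad\text{whenever }\|w\|_0\le K+1 .$$

The value $\theta=0$ is always admissible, and so is $\theta=\lambda_{\min}(Q)/L$. In the setting of (3) one may take $L=\max_iq_{ii}$ and $\theta=\hat\lambda_R/L$.

For an index set $J$ of size $K$, define the convex function

$$F_J(w):=f(w)+\rho\sum_{j\notin J}|w_j|,$$

so that $F=\min_JF_J$.

**Definition 1.** *A point $w$ is exchange-stable, with index set $J$, if $F_J(w)\le F_{J'}(w')$ for all $w'\in\mathbb R^n$ and all $J'$ with $|J'|=K$ and $|J'\setminus J|\le1$.*

Every optimal solution of (2) is exchange-stable. Hence (1) and (2) are equivalent if (2) has an optimal solution and all exchange-stable points satisfy $\|w\|_0\le K$.

When each $F_J$ attains its minimum, an exchange-stable point can be found by local search: exchange one index of $J$ as long as this lowers $\min F_J$. No set is visited twice, so the search ends after finitely many convex subproblems. We do not claim a polynomial bound on their number.

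**Remark 1.** The threshold (4) cannot be lowered if it must cover all local minimizers. Take $n=K+1$, $A=I$, $b=(\epsilon,\dots,\epsilon,1)^\top$ and $1-\epsilon<\rho<1$. Then $(\epsilon,\dots,\epsilon,1-\rho)^\top$ is a local minimizer of (2) with $K+1$ nonzero entries, while $\rho/\|b\|_2\to1$ as $\epsilon\downarrow0$.

**Remark 2.** Suppose that $w^\star$ solves (1) and $\|\nabla f(w^\star)\|_\infty>\rho$. Since $T_K(w^\star+\epsilon e_j)\le|\epsilon|$, a small move in one coordinate brings $F$ below $f(w^\star)$. Thus (1) and (2) are not equivalent. Our lower bounds rest on this observation.

## 3 Exact Penalties for Cardinality-constrained Problems

### 3.1 Two Inequalities

Substituting $(\rho/L)w$ for $w$ and dividing the objective by $\rho^2/L$ changes the data as follows:

$$(Q,\ q,\ A,\ b)\ \mapsto\ (Q/L,\ q/\rho,\ A/\sqrt L,\ \sqrt L\,b/\rho). \tag{5}$$

This makes $L=\rho=1$ and preserves $\theta$.

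Given $w$ and $J$, write $w=x+y$, with $x$ supported in $J$ and $y$ supported outside $J$. Put

$$t=\|y\|_1,\quad X=\|x\|_2^2,\quad G=\|Ax\|_2^2,\quad H=\|Aw\|_2^2,\quad Z=X\sum_{i\in J}\|a_i\|_2^2-G .$$

When $t>0$, put also

$$\bar a=Ay/t,\qquad \alpha=\|\bar a\|_2^2,\qquad v=-\bar a^\top Aw .$$

The vector $\bar a$ is a convex combination of signed columns, so $\alpha\le1$ when $L=1$.

The first lemma says that the unpenalized part of an exchange-stable point must be large if the penalized part is nonzero.

**Lemma 1.** *Let Assumption 1 hold with $L=\rho=1$. If $w$ is exchange-stable with index set $J$ and $t>0$, then $x\ne0$ and*

$$K-1+\lambda(1-v)\le\sqrt{Z+\lambda^2H}\qquad\text{for all }\lambda\ge0 .$$

The second lemma extends the sparse eigenvalue bound to vectors with any support.

**Lemma 2.** *Let Assumption 1 hold with $L=1$. For any $w$ and $J$ with $t>0$, we have $\theta\|w\|_2^2\le H+(1-\alpha)t^2$. If $K\ge2$, then for every integer $k\ge1$,*

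$$\Big(\theta-\frac{k-1}{K-1}\Big)\|w\|_2^2\le H+\frac{(1-\alpha)t^2}{k}.$$

The lemmas are proved in Appendices A.1 and A.2.

### 3.2 The Optimal Threshold for Least Squares

For $0\le s<1$ and $M\ge0$, let

$$\beta(s,M):=\frac{\sqrt{1+(1-s^2)M}-s}{1-s^2},\qquad \Phi(s,M):=\frac1{1-s^2}+\beta(s,M)^2 .$$

The number $\beta(s,M)$ is the positive root of $z^2=M+(1-sz)^2$, and the other root is negative. For $\theta>0$, define

$$\nu_K(\theta):=\min_{\theta\le\gamma\le K-(K-1)\theta}\Phi\big(s(\gamma),M(\gamma)\big), \tag{6}$$

where

$$s(\gamma):=\sqrt{(1-\theta)\Big(1-\frac\theta\gamma\Big)},\qquad M(\gamma):=\frac{(K-1)^2\gamma}{K-\gamma},$$

and $M(\gamma):=0$ if $K=1$. Finally, set $\nu_K(0):=27/16$.

**Theorem 1.** *Let $f(w)=\frac12\|Aw-b\|_2^2$.*

1. *Suppose that Assumption 1 holds and*
$$\rho>\sqrt{\frac{L}{\nu_K(\theta)}}\;\|b\|_2 . \tag{7}$$
*Then each $F_J$ attains its minimum, every exchange-stable point satisfies $\|w\|_0\le K$, and (1) and (2) are equivalent.*

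2. *For all $n>K\ge1$, $L>0$, $\theta\in[0,1]$ and $0<C<\sqrt{L/\nu_K(\theta)}$, there are $A$ satisfying Assumption 1 and $b\neq0$ such that (1) and (2) are not equivalent for $\rho=C\|b\|_2$.*

The size of $\nu_K(\theta)$ is described by the next statement.

**Proposition 1.** *With $M_0:=M(\theta)$, we have*

$$\max\Big\{\frac{27}{16},\ M_0+\frac32\Big\}\le\nu_K(\theta)\le M_0+2,\qquad 0\le(K-1)\theta-M_0\le\theta(1-\theta).$$

*In particular, $K\theta+\frac12\le\nu_K(\theta)\le K\theta+2$. Moreover, $\nu_K(1)=K+1$.*

Proposition 1 is proved in Appendix A.3 and Theorem 1 in Appendix A.4. Together they give a rule that does not require evaluating (6).

**Corollary 1.** *For least squares under Assumption 1, problems (1) and (2) are equivalent if*

$$\rho>\sqrt L\,\|b\|_2\,\min\Big\{\frac4{3\sqrt3},\ \frac1{\sqrt{K\theta+1/2}}\Big\}.$$

For example, with $K=100$ and $\theta=1/2$ this is less than one seventh of (4).

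Theorem 1 applies to every convex quadratic that is bounded below. Up to an additive constant, such a function is a least squares objective with $\|b\|_2^2=2(f(0)-\min f)$.

### 3.3 General Convex Quadratic Objectives

The setting of (3) also allows $q$ to lie outside the range of $Q$. Then $f$ is unbounded below, and neither (4) nor (7) applies. The next theorem includes this case.

**Theorem 2.** *Let $f(w)=\frac12w^\top Qw+q^\top w$. If Assumption 1 holds with $\theta>0$ and*

$$\rho>\frac{2\|q\|_2}{\sqrt{\theta+(K-1)\theta^2}}, \tag{8}$$

*then the conclusions of Theorem 1, part 1, hold. Conversely, for all $n>K\ge1$, $L>0$ and $\theta\in(0,1]$, there are data satisfying Assumption 1 for which equivalence fails when $\rho$ is one quarter of the right-hand side of (8).*

The proof is in Appendix A.5. With $L=\max_iq_{ii}$ and $\theta=\hat\lambda_R/L$, the right-hand side of (3) is at least $3\|q\|_2/\theta$, because $\|Qe_i\|_2\ge q_{ii}$. So on every instance, (8) improves (3) by a factor of at least $\frac32\sqrt{K-1+1/\theta}$.

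## 4 Exact Penalties for Rank-constrained Problems

Let $\mathcal A:\mathbb R^{m\times n}\to\mathbb R^p$ be linear and $1\le K<\min\{m,n\}$. The matrix versions of (1) and (2) are

$$\underset{W}{\text{minimize}}\quad\tfrac12\|\mathcal A(W)-b\|_2^2\qquad\text{subject to}\quad\mathrm{rank}(W)\le K \tag{9}$$

and

$$\underset{W}{\text{minimize}}\quad\tfrac12\|\mathcal A(W)-b\|_2^2+\rho\big(\|W\|_*-|||W|||_K\big). \tag{10}$$

**Theorem 3.** *Let $L>0$ and $\theta\in[0,1]$. Suppose that $\|\mathcal A(W)\|_2^2\le L\|W\|_{\rm F}^2$ when $\mathrm{rank}(W)=1$, and that $\|\mathcal A(W)\|_2^2\ge\theta L\|W\|_{\rm F}^2$ when $\mathrm{rank}(W)\le K+1$. Then (9) and (10) are equivalent under (7). This statement becomes false if $\nu_K(\theta)$ is replaced by any number greater than $2+(K-1)\theta$.*

The proof is in Appendix A.6. By Proposition 1,

$$2+(K-1)\theta\le\nu_K(\theta)+\tfrac34\le\tfrac{13}9\,\nu_K(\theta).$$

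The threshold is therefore within a factor $\sqrt{13}/3<1.21$ of the optimal one, and the ratio tends to one as $K\theta\to\infty$.

In matrix completion, $\mathcal A$ lists the observed entries, so we may take $L=1$ and $\theta=0$.

**Corollary 2.** *For matrix completion with any set of observed entries, (9) and (10) are equivalent if $\rho>\frac4{3\sqrt3}\|b\|_2$.*

By comparison, the positive definiteness hypothesis of [5, Theorem 3] fails as soon as one entry is unobserved.

## 5 Conclusion

We have determined the optimal worst-case exact penalty parameter for cardinality-constrained least squares in terms of $K$, the column norms, the sparse eigenvalue bound and $\|b\|_2$. The guarantee covers all exchange-stable points, so it applies to the output of a finite local search as well as to global solutions.

For general convex quadratics and for rank constraints, our thresholds are optimal up to factors of $4$ and $1.21$. The exact constants in these two cases remain open, as does the treatment of additional convex constraints.

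## A Proofs

In this appendix $\|\cdot\|$ is the Euclidean norm. Whenever a decomposition $w=x+y$ is fixed, we change the signs of variables so that $y\ge0$. Then $\bar a=\sum_j(y_j/t)a_j$.

If $\rho=1$ and $w$ minimizes $F_J$, the optimality conditions give

$$\nabla_if(w)=0\ \ (i\in J),\qquad\nabla_jf(w)=-1\ \ (y_j>0),\qquad\nabla f(w)^\top w=-t. \tag{11}$$

### A.1 Proof of Lemma 1

Fix $i\in J$ and $j$ with $y_j>0$, and let $J'=(J\setminus\{i\})\cup\{j\}$. If $x_i=0$, then $F_{J'}(w)=F_J(w)-y_j$, which contradicts stability. Hence $x\ne0$.

Let $u=x/\|x\|$. For $\lambda>0$, set

$$d_i=e_i-u_iu+\frac{\lambda u_i}{\|x\|}\,w,\qquad c_i=1-u_i^2+\lambda u_i^2>0,\qquad g_i=\frac{x_i}{c_i}Ad_i,$$

and $\epsilon_i=\lambda u_i^2/c_i\in[0,1]$. For $\xi\in\mathbb R$, consider

$$w'=w-\frac{x_i}{c_i}d_i+\xi e_j .$$

The $i$-th entry of $d_i$ is $c_i$, so $w'_i=0$. Outside $J\cup\{j\}$, the vector $w'$ agrees with $(1-\epsilon_i)y$. The penalty in $F_{J'}(w')$ is thus at most $(1-\epsilon_i)t$. By (11), $\nabla f(w)^\top(w'-w)=\epsilon_it-\xi$. Therefore

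$$0\le F_{J'}(w')-F_J(w)\le-\xi+\tfrac12\|\xi a_j-g_i\|^2\le\tfrac12\xi^2-\xi(1+a_j^\top g_i)+\tfrac12\|g_i\|^2 .$$

Choosing $\xi=1+a_j^\top g_i$ gives $1+a_j^\top g_i\le\|g_i\|$. Averaging over $j$ with weights $y_j/t$ and multiplying by $c_i$, we get

$$c_i+x_i\,\bar a^\top Ad_i\le|x_i|\,\|Ad_i\|. \tag{12}$$

For sums over $i\in J$, we have $\sum c_i=K-1+\lambda$ and $\sum x_id_i=\lambda w$. Since $\sum u_i(a_i-u_iAu)=0$, we also have

$$\sum\|Ad_i\|^2=\sum\|a_i\|^2-\|Au\|^2+\frac{\lambda^2H}{X}=\frac{Z+\lambda^2H}{X}.$$

Summing (12) and applying the Cauchy–Schwarz inequality proves the claim for $\lambda>0$. The case $\lambda=0$ follows by continuity. $\square$

### A.2 Proof of Lemma 2

If $k>K\ge2$, the left-hand side is nonpositive and there is nothing to prove. Let $1\le k\le K$ and $\pi=(K-k+1)/K$.

Form $\hat x$ by keeping the entries of $x$ on a uniformly random subset of $J$ of size $K-k+1$, dividing them by $\pi$, and setting the others to zero. Independently, draw $j_1,\dots,j_k$ i.i.d. with probabilities $y_j/t$, and let $\hat y=(t/k)\sum_le_{j_l}$. Then $\hat w=\hat x+\hat y$ has mean $w$ and at most $K+1$ nonzero entries. Moreover,

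$$\mathbb E\|\hat w\|^2\ge X/\pi+\|y\|^2,\qquad\mathbb E\|A(\hat y-y)\|^2\le(1-\alpha)t^2/k .$$

If $k=1$, then $\hat x=x$, and we put $\delta=0$. If $k\ge2$, put $\delta=(k-1)/(K-1)$. In that case the inclusion indicators have variance $\pi(1-\pi)$ and pairwise covariance $-\pi(1-\pi)/(K-1)$, so

$$\mathbb E\|A(\hat x-x)\|^2=\frac{1-\pi}{\pi(K-1)}\Big(K\sum_{i\in J}x_i^2\|a_i\|^2-G\Big)\le\frac{\delta X}{\pi}.$$

Taking expectations in $\theta\|\hat w\|^2\le\|A\hat w\|^2$ gives

$$(\theta-\delta)X/\pi+\theta\|y\|^2\le H+(1-\alpha)t^2/k .$$

If $\theta\ge\delta$, the left-hand side is at least $(\theta-\delta)\|w\|^2$. If $\theta<\delta$, the claim is trivial. $\square$

### A.3 Proof of Proposition 1

For $K\ge2$,

$$(K-1)\theta-M_0=\theta(1-\theta)\frac{K-1}{K-\theta}\in[0,\theta(1-\theta)],$$

and for $K=1$ this difference is zero. Thus $K\theta-1\le M_0\le K\theta$.

The function $\Phi$ increases in $M$, and

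$$\Phi(s,0)=\frac2{(1-s)(1+s)^2}\ge\frac{27}{16},\qquad\text{with equality at }s=\tfrac13. \tag{13}$$

Hence $\nu_K(\theta)\ge27/16$. The other bounds are immediate for $\theta=0$, so let $\theta>0$.

The choice $\gamma=\theta$ gives $\nu_K(\theta)\le\Phi(0,M_0)=M_0+2$. For $\theta=1$ it is the only choice, so $\nu_K(1)=K+1$.

Now let $s$, $M$, $\beta$ correspond to a minimizer $\gamma$ in (6). Then $\beta^2\le\nu_K(\theta)-1\le M_0+1$. Also $M\ge M_0\gamma/\theta\ge M_0/(1-s^2)$, because $s^2\le1-\theta/\gamma$. Using $\beta^2=M+(1-s\beta)^2$, we obtain

$$\nu_K(\theta)\ge\frac{1+M_0}{1-s^2}+(1-s\beta)^2\ge1+M_0+(s\beta)^2+(1-s\beta)^2\ge M_0+\frac32.\qquad\square$$

### A.4 Proof of Theorem 1

**Part 1.** Minimizing $F_J$ over the variables in $J$ is a least squares problem, and it leaves a continuous coercive function of the other variables. So each $F_J$, and hence $F$, attains its minimum.

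By (5), we may assume $L=\rho=1$. It suffices to show that an exchange-stable point with $t>0$ forces $\|b\|^2\ge\nu_K(\theta)$.

*Step 1: the residual.* Let $r=b-Aw$ and $B=H+2t>0$. By (11), $\bar a^\top r=1$ and $(Aw)^\top r=t$. Hence

$$\|b\|^2=\|r\|^2+B,\qquad\|r\|^2\ge1/\alpha\ge1. \tag{14}$$

Put $\bar v=\min\{1,[v]^+\}$ and $s=\bar v/\sqrt B$. The vector $h=\bar a+(\bar v/B)Aw$ satisfies $h^\top r\ge1$. Since $\bar vv\ge\bar v^2$ and $H\le B$,

$$\|h\|^2=\alpha-2\bar vv/B+\bar v^2H/B^2\le1-s^2 .$$

Consequently,

$$s<1,\qquad\|r\|^2\ge1/(1-s^2). \tag{15}$$

Lemma 1 implies

$$K-1+\lambda(1-\bar v)\le\sqrt{Z+\lambda^2B}\qquad(\lambda\ge0). \tag{16}$$

Indeed, if $v\le1$ then $1-\bar v\le1-v$, and if $v>1$ then (16) follows from the case $\lambda=0$ of the lemma.

Letting $\lambda\to\infty$ gives $B\ge(1-s\sqrt B)^2$, that is, $\sqrt B\ge\beta(s,0)$. By (14) and (15),

$$\|b\|^2\ge\Phi(s,0). \tag{17}$$

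Together with (13), this settles the case $\theta=0$.

From now on let $\theta>0$. Since $\nu_K(\theta)\le M_0+2$, we may assume

$$\|b\|^2<M_0+2. \tag{18}$$

*Step 2: $t<1$.* Inequality (16) at $\lambda=0$ and $G\ge\theta X$ give $(K-1)^2\le Z\le(K-\theta)X$. Thus $\theta X\ge M_0$, which is also trivially true for $K=1$.

We claim that for every integer $k\ge1$,

$$H+(1-\alpha)t^2/k\ge M_0-(k-1).$$

This is trivial if $k-1\ge M_0$. Otherwise $K\ge2$ and $k-1<M_0\le\theta(K-1)$. Lemma 2 then bounds the left-hand side from below by

$$\Big(1-\frac{k-1}{\theta(K-1)}\Big)M_0\ge M_0-(k-1).$$

Suppose that $t\ge1$, and take $k=\lceil t\rceil$. By (14),

$$\begin{aligned}\|b\|^2-M_0&\ge\frac1\alpha+2t-(k-1)-\frac{(1-\alpha)t^2}k\\&=\frac1\alpha+1+\frac{\alpha t^2-(k-t)^2}k\\&\ge\frac1\alpha+1-\frac{1-\alpha}k\ \ge\ \frac1\alpha+\alpha\ \ge\ 2 .\end{aligned}$$

This contradicts (18).

*Step 3: $G\le B$.* Let $v_0=-\bar a^\top Ax=v+\alpha t$. For $j\notin J$ and $\xi\in\mathbb R$, Assumption 1 gives $\theta(X+\xi^2)\le\|Ax+\xi a_j\|^2$. Averaging with weights $y_j/t$ yields

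$$(1-\theta)\xi^2-2v_0\xi+G-\theta X\ge0\qquad\text{for all }\xi .$$

Therefore

$$v_0^2\le(1-\theta)(G-\theta X), \tag{19}$$

and in particular $G\ge M_0+v_0^2$.

Expanding $G=\|Aw-t\bar a\|^2$ gives $G-B=t(2v_0-2-\alpha t)$. If this is positive, it is at most $2(v_0-1)$, because $t<1$. Then

$$B\ge M_0+v_0^2-2(v_0-1)\ge M_0+1,$$

which contradicts (14) and (18).

*Step 4: reduction to (6).* Let $\gamma_0=G/X$. The principal submatrix of $Q$ indexed by $J$ has trace at most $K$ and all eigenvalues at least $\theta$. Hence $\theta\le\gamma_0\le K-(K-1)\theta$.

Since $\bar v\le|v_0|$, Step 3 and (19) give

$$s^2\le v_0^2/G\le(1-\theta)(1-\theta/\gamma_0)=s(\gamma_0)^2 .$$

By continuity, $s=s(\gamma)$ for some $\gamma\in[\theta,\gamma_0]$. If $K=1$, then (17) finishes the proof.

If $K\ge2$, put $M=M(\gamma)>0$. Then

$$Z\le G\,(K/\gamma_0-1)\le B\,(K/\gamma-1)=(K-1)^2B/M .$$

Using this in (16) with $\lambda=(K-1)(1-\bar v)/M$ gives

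$$B\ge M+(1-\bar v)^2=M+(1-s\sqrt B)^2 .$$

Thus $\sqrt B\ge\beta(s,M)$. By (14) and (15), $\|b\|^2\ge\Phi(s(\gamma),M(\gamma))\ge\nu_K(\theta)$.

**Part 2.** By scaling, assume $L=1$. It suffices to treat $n=K+1$, since we can extend $A$ block-diagonally by an identity matrix and $b$ by zeros.

If $\theta>0$, let $\gamma$ attain the minimum in (6) and let $s=s(\gamma)$. If $\theta=0$, let $s=1/3$ and let $\gamma\in(0,1)$ be small. Write $M=M(\gamma)$.

Put $e=e_{K+1}$ and $u=(e_1+\dots+e_K)/\sqrt K$, and let $P=I-uu^\top-ee^\top$. For $K\ge2$, put $c=\sqrt{(K-\gamma)/(K-1)}>0$. For $K=1$ we have $P=0$, and we put $c=1$. Define

$$a_i=cPe_i+\sqrt{\gamma/K}\,u\quad(i\le K),\qquad a_{K+1}=-su+\sqrt{1-s^2}\,e,$$

$$b=\beta(s,M)\,u+\frac{e}{\sqrt{1-s^2}} .$$

All columns have norm at most one, and $\|b\|^2=\Phi(s,M)$. The matrix $A^\top A$ acts as multiplication by $c^2\ge\theta$ on the range of $P$. On the span of $u$ and $e$ it acts as

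$$\begin{pmatrix}\gamma&-s\sqrt\gamma\\-s\sqrt\gamma&1\end{pmatrix}.$$

This block has eigenvalues at least $\theta$, since $\gamma\ge\theta$ and $(\gamma-\theta)(1-\theta)\ge s^2\gamma$. So Assumption 1 holds.

The first $K$ columns span $e^\perp$. The least squares fit $w^\star$ on these columns therefore has residual $r=e/\sqrt{1-s^2}$, and $a_{K+1}^\top r=1$.

Suppose instead that a column $i\le K$ is omitted. The vector

$$z=u+\frac{s}{\sqrt{1-s^2}}\,e+\frac{\sqrt{\gamma K}}c\,Pe_i$$

is orthogonal to all remaining columns, and

$$\|z\|^2=\frac{1+(1-s^2)M}{1-s^2},\qquad z^\top b=\frac{\sqrt{1+(1-s^2)M}}{1-s^2}.$$

The squared residual is then at least $(z^\top b)^2/\|z\|^2=1/(1-s^2)=\|r\|^2$. Hence $w^\star$ solves (1), and by Remark 2 equivalence fails for every $\rho<1$.

If $\theta>0$, then $\|b\|^2=\nu_K(\theta)$, so $C\|b\|<1$. If $\theta=0$, then $\|b\|^2\to27/16$ as $\gamma\downarrow0$, so $C\|b\|<1$ for small $\gamma$. $\square$

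### A.5 Proof of Theorem 2

Normalize $L=\rho=1$ and put $\omega=\|q\|^2/\theta$. Condition (8) becomes

$$4\omega<1+\theta(K-1). \tag{20}$$

*Step 1: a bound on solutions.* We show that for all $w$ and $J$,

$$H+t+q^\top w\le0\quad\Longrightarrow\quad\theta\|w\|\le\|q\|. \tag{21}$$

For $t=0$ this follows from Assumption 1. Let $t>0$, so that $q\ne0$, and suppose that $\eta:=\theta\|w\|/\|q\|>1$. With $\tau=t/\eta$, we have

$$\theta\|w\|^2=\eta^2\omega,\qquad0\le H\le\eta(\omega-\tau)\le\eta^2(\omega-\tau).$$

The first inequality of Lemma 2 gives $\tau\le\tau^2$. Hence $1\le\tau\le\omega$, and (20) forces $K\ge2$. The second inequality of Lemma 2 gives, for every integer $k\ge1$,

$$\tau\le\frac{(k-1)\omega}{\theta(K-1)}+\frac{\tau^2}k\le\frac{(k-1)\omega}{4\omega-1}+\frac{\tau^2}k\le\frac{(k-1)\tau}{4\tau-1}+\frac{\tau^2}k .$$

This rearranges to $(k-2\tau)^2\ge\tau\ge1$, which is false for $k=\lceil2\tau\rceil$. So (21) holds.

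If $F_J(w)\le0=F_J(0)$, then $w/2$ satisfies the hypothesis of (21). This level set of $F_J$ is therefore compact, and $F_J$ attains its minimum.

*Step 2: exactness.* Let $w$ be exchange-stable with $t>0$. By (11), $H+t+q^\top w=0$. So (21) gives $X\le\omega/\theta$ and $H\le\omega$.

We have $v\le\sqrt H$. We also have $Z\le2(K-1)X$, because $Z=0$ for $K=1$ and $Z\le KX$ in general. Lemma 1 with $\lambda=1/\theta$ yields

$$(K-1+\lambda)^2\le\Big(\lambda\sqrt H+\sqrt{Z+\lambda^2H}\Big)^2\le2Z+4\lambda^2H\le4\omega\lambda(K-1+\lambda).$$

Thus $1+\theta(K-1)\le4\omega$, contradicting (20).

*Step 3: the lower bound.* As before, it suffices to take $L=1$ and $n=K+1$. Put $\kappa=1/\theta$. Let $u$ be the positive unit vector with $u_{K+1}^2=1/(K+\kappa)$ and $u_1=\dots=u_K$. Then $u_i\ge u_{K+1}$ for all $i$. Set

$$Q=I-(1-\theta)uu^\top,\qquad q=-\theta u .$$

Assumption 1 holds, $f$ is minimized at $u$, and $Q^{-1}=I+(\kappa-1)uu^\top$.

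Imposing $w_i=0$ raises the minimum of $f$ by $u_i^2/(2+2(\kappa-1)u_i^2)$, which is smallest for $i=K+1$. At the resulting solution $w^\star$ of (1),

$$\|\nabla f(w^\star)\|_\infty=\frac{u_{K+1}}{1+(\kappa-1)u_{K+1}^2}=\frac{\sqrt{K+\kappa}}{K+2\kappa-1}>\frac1{2\sqrt{K+\kappa-1}} .$$

The last expression is one quarter of the right-hand side of (8), so Remark 2 applies. $\square$

### A.6 Proof of Theorem 3

*Exactness.* Let $W$ have rank greater than $K$, with singular value decomposition $W=\sum_i\sigma_iu_iv_i^\top$. Restricted to matrices of the form $\sum_iw_iu_iv_i^\top$, problem (10) is the least squares problem (2) with columns $a_i=\mathcal A(u_iv_i^\top)$. These columns satisfy Assumption 1.

By Theorem 1, the restricted problem has a minimizer with at most $K$ nonzero entries, and $\sigma$ is not a minimizer. Hence some matrix of rank at most $K$ has a strictly smaller objective in (10) than $W$. The objectives of (9) and (10) agree on such matrices, so the two problems are equivalent, whether or not their optimal value is attained.

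*The lower bound.* Take $L=1$ and $\theta>0$, and put $\kappa=1/\theta$. Let $E_i$ be the $m\times n$ matrix whose only nonzero entry is a one in position $(i,i)$. Set

$$U=\frac1{\sqrt K}\sum_{i\le K}E_i,\qquad\zeta=\sqrt{1+\frac{\kappa-1}K},\qquad W_0=\zeta\sum_{i\le K}E_i .$$

Choose $\mathcal A$ with $\|\mathcal A(W)\|^2=\|W\|_{\rm F}^2-(1-\theta)(U\bullet W)^2$, and let $b=\mathcal A(W_0+E_{K+1})$. The hypotheses of the theorem hold, and $\|b\|^2=2+(K-1)\theta$.

If $\mathrm{rank}(W)\le K$, there is a unit vector $h$, supported on the first $K+1$ coordinates, with $Wh=0$. Put

$$g=(h_1/\zeta,\dots,h_K/\zeta,\,h_{K+1},0,\dots,0)^\top\in\mathbb R^m,\qquad Y=gh^\top,\qquad D=W_0+E_{K+1}-W .$$

Then $Y\bullet D=1$. With $\chi=\sum_{i\le K}h_i^2\le1$,

$$\|Y\|_{\rm F}^2+(\kappa-1)(U\bullet Y)^2=1-\chi+\frac{\chi}{\zeta^2}\Big(1+\frac{(\kappa-1)\chi}K\Big)\le1 .$$

The left-hand side is the squared norm of $Y$ dual to the norm $\|\mathcal A(\cdot)\|$. Hence $\|\mathcal A(D)\|\ge1$, and the optimal value of (9) is at least $1/2$.

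For $\rho<1$ and small $\epsilon>0$, the matrix $W_0+\epsilon E_{K+1}$ has objective $\frac12(1-\epsilon)^2+\rho\epsilon<\frac12$ in (10). Equivalence therefore fails for every $\rho<1=\|b\|/\sqrt{2+(K-1)\theta}$.

These instances also satisfy the hypotheses with $\theta=0$. Letting their parameter tend to zero proves that case. $\square$
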